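# A Multi-Level Balancing Approach to Approximate Planning in Finite MDPs with No Dependence on the Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for average-reward reinforcement learning deteriorate with the mixing time of the Markov decision process (MDP). Multi-level Monte Carlo removes this quantity from the input of an algorithm, but not from its cost. Even when the model is known, existing polynomial-time methods pay for the logarithm of the horizon or for the bit length of the data. We show that approximate planning needs neither. Given a finite MDP with known transition probabilities, $m$ state-action pairs and non-negative rewards, we compute a deterministic policy whose value is within a factor $1\pm\varepsilon$ of optimal at every state, using $\mathrm{poly}(m,\log(1/\varepsilon))$ arithmetic operations. The result covers average, total and discounted reward, under maximization or minimization. It needs no ergodicity assumption, and the bound does not depend on the transition probabilities, the rewards or the discount factor. The main tool is a bottleneck-path iteration that balances all time scales of an $n$-state communicating MDP in $2n-2$ rounds. Our algorithm also runs in polynomial time on floating-point inputs with binary exponents. As a consequence, approximating the value of a concurrent reachability game is in TFNP.

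## 1 Introduction

Average-reward reinforcement learning is usually analysed through the mixing time of the underlying Markov chains. With sparse rewards and rare transitions, this time is large and hard to estimate. Multi-level Monte Carlo estimators were developed to avoid the need to know it (Dorfman & Levy, 2022; Suttle et al., 2023). Chernyavskiy et al. combine such an estimator with Adam. Their method, `MAdam`, is aimed at sparse-reward problems in which no useful mixing assumption is available. Its convergence bound, however, is still polynomial in the mixing time.

Part of this cost is statistical and cannot be removed. A transition of probability $p$ may determine the optimal policy, and it takes about $1/p$ samples to observe it. This leaves a more basic question: **once the model is known, must the optimization itself pay for slow mixing?**

Existing methods do pay for it. Global guarantees for exact policy gradient involve mixing or coverage constants (Kumar et al., 2024; Lee & Ryu, 2026). For a discount factor $\gamma$, policy iteration is polynomial in $1/(1-\gamma)$ (Ye, 2011), and without discounting it can take exponentially many steps (Fearnley, 2010). Interior-point methods reduce the dependence to $\log(1/(1-\gamma))$ (Ye, 2005; Lee & Sidford, 2014), or to the bit length of the data in the undiscounted case. To our knowledge, the best bounds for general MDPs that are independent of the numerical data are subexponential (Kalai, 1992; Matoušek et al., 1996), even when only constant accuracy is required.

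We remove the dependence altogether for approximate planning in finite MDPs with known transitions. Our contributions are as follows.

1. We introduce `Multi-Level Balancing` (Algorithm 1). For a communicating MDP with $n$ states and $m$ state-action pairs, it reaches a fixed point in $2n-2$ rounds. The fixed point gives the largest achievable stationary frequency of every pair, up to a factor $(mn)^{2n}$ (Theorem 1).
2. We use this fixed point to replace the polytope of stationary distributions by one with short integer coefficients, at relative error $\varepsilon$ (Theorem 2).
3. For every finite MDP with non-negative rewards, we obtain a deterministic policy with relative error $\varepsilon$ at all states in $\mathrm{poly}(m,\log(1/\varepsilon))$ arithmetic operations (Theorem 3). Because the error is relative, the guarantee stays meaningful when sparse rewards make the optimal value tiny.
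4. We deduce that approximating the value of a concurrent reachability game is in TFNP (Corollary 2). The best previous bound known to us is TFNP[NP] (Frederiksen & Miltersen, 2013).

## 2 Background

### 2.1 Average-reward reinforcement learning

An MDP has a set $\mathcal S$ of $n$ states, each with at least one action. We index the $m\ge n$ state-action pairs by $i$ and call them *actions*. Action $i$ belongs to the state $s_i$, earns a reward $r_i\ge0$, and leads to the state $w$ with probability $P_{iw}$.

For a stationary policy $\pi$ with action sequence $i_0,i_1,\dots$, the average, total and discounted values are

$$V^\pi_{\rm av}(s)=\lim_{T\to\infty}\frac1T\,\mathbb E_s\sum_{t<T}r_{i_t},\qquad V^\pi_{\rm tot}(s)=\mathbb E_s\sum_{t\ge0}r_{i_t},\qquad V^\pi_\gamma(s)=(1-\gamma)\,\mathbb E_s\sum_{t\ge0}\gamma^tr_{i_t},$$

where $0<\gamma<1$.

For each criterion, $V^*(s)$ denotes the optimal value over deterministic stationary policies. This is a maximum if $r$ is a reward and a minimum if $r$ is a cost. Reachability probabilities are average rewards: make the target absorbing and give it the only reward, equal to 1.

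A number $t$ is an *$\varepsilon$-approximation* of $V^*(s)$ if $|t-V^*(s)|\le\varepsilon V^*(s)<\infty$, or if $t=V^*(s)=\infty$.

### 2.2 Flows and models of computation

An *arc* is a pair $(i,w)$ with $w\ne s_i$ and $P_{iw}>0$, directed from $s_i$ to $w$. There are at most $\kappa:=mn$ arcs. For $f\in\mathbb R^m_{\ge0}$, the *$f$-weight* of the arc $(i,w)$ is $f_iP_{iw}$.

A *cut* is a non-empty proper subset $U\subset\mathcal S$. We write $\mathrm{out}_f(U)$ and $\mathrm{in}_f(U)$ for the total weight of the arcs leaving and entering $U$. Their difference is additive over disjoint sets. The stationary state-action distributions form the polytope

$$X=\Big\{x\in\mathbb R^m_{\ge0}:\ \sum_ix_i=1,\quad \mathrm{out}_x(U)=\mathrm{in}_x(U)\text{ for every cut }U\Big\}.$$

Inequalities between vectors and the product $\odot$ are taken coordinatewise.

We use two models of computation.

- In the *arithmetic model*, the inputs are real numbers, and we count the operations $+,-,\times,\div$ and comparisons.
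- In the *floating-point model*, we count bit operations. The numbers $r_i$, $P_{iw}$ for $w\neq s_i$, and $\lambda:=(1-\gamma)/\gamma$ are given in the form $a2^e$, with a rational $a$ and an integer $e$ written in binary. Self-loop probabilities are implicit.

In the second model, probabilities may be doubly exponentially small in the input length. Even the logarithm of the mixing time can then be exponential.

## 3 Main results

The method has two parts. A combinatorial iteration finds the right scale for each action, and a linear program with short coefficients then finds the leading digits.

### 3.1 Multi-level balancing algorithm

The *width* of a path is the smallest weight of its arcs. Let $b_f(w,s)$ be the largest width of a path from $w$ to $s$ under the $f$-weights. In a stationary flow, whatever an action sends to $w$ must come back. This suggests limiting each action by the widths of its return paths:

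$$\mathcal T(f)_i:=\min\Big\{1,\ \min_{w:\,(i,w)\text{ is an arc}}\frac{b_f(w,s_i)}{P_{iw}}\Big\}.\tag{1}$$

If $i$ has no arcs, then $\mathcal T(f)_i=1$.

**Algorithm 1** `Multi-Level Balancing`

1. **Initialization:** $y^0=(1,\dots,1)$.
2. **For** $k=0,\dots,2n-3$: compute all widths $b_{y^k}(w,s)$ and set $y^{k+1}=\mathcal T(y^k)$.
3. **Output:** $y=y^{2n-2}$.

Theorems 1 and 2 need the following assumption. Theorem 3 does not.

**Assumption 1.** The MDP is communicating: $n\ge2$, and the arcs form a strongly connected graph on $\mathcal S$.

Under Assumption 1, the maximal average reward is $J^*=\max_{x\in X}\langle r,x\rangle$ (Puterman, 1994). For a positive vector $f$, let $x^f$ be the stationary state-action distribution of the softmax policy with logits $\log f$. By irreducibility, $x^f$ is the unique point of $X$ of the form $x^f_i=z(s_i)f_i$, and $z$ is positive.

**Theorem 1 (Convergence of Algorithm 1).** Let Assumption 1 hold. Algorithm 1 uses $O(n^2m+n^4)$ multiplications, divisions and comparisons. Its output is positive and satisfies $y=\mathcal T(y)$. Moreover,

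$$x\le\kappa^{2n}y\quad\text{for all }x\in X,\qquad\text{and}\qquad y\le\kappa^n x^y.$$

**Discussion.** The map $\mathcal T$ is built from minima, maxima and multiplications by constants. Iterating such a map can in general take a number of rounds that depends on the constants, because a cycle of constraints may shrink the iterate slightly on each pass. The main step of the proof shows that the greatest fixed point of (1) is determined by an *acyclic* set of constraints. These constraints are organised by the following hierarchy.

For $\ell>0$, an *$\ell$-block* is a connected component of the graph on $\mathcal S$ formed by the arcs of $y$-weight greater than $\ell$, ignoring directions. Let $\mathcal L$ be the family of all blocks other than $\mathcal S$, over all levels $\ell$. Any two blocks are nested or disjoint, so $|\mathcal L|\le2n-2$. For a cut $U$, let $M(U)$ be the largest $y$-weight of an arc that enters or leaves $U$.

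### 3.2 Policy optimization

The usual balance equations, one for each state, cannot be rounded safely. A slow flow between two groups of states is lost next to the fast flows inside them. We therefore write one equation for each block and measure it on that block's own scale.

With $x=y\odot u$, the equation for $C\in\mathcal L$ is $g_C(u)=0$, where

$$g_C(u):=\sum_{(i,w)\text{ leaves }C}\frac{y_iP_{iw}}{M(C)}\,u_i-\sum_{(i,w)\text{ enters }C}\frac{y_iP_{iw}}{M(C)}\,u_i.\tag{2}$$

**Algorithm 2** `Balanced Policy Optimization`

1. **Parameters:** an integer $1/\varepsilon\ge2$, and $K=\kappa^{2n}$, $\ \xi=\varepsilon^2/(4n^2K)$, $\ \eta=\xi/(\kappa K)$.
2. Compute $y$ by Algorithm 1, the family $\mathcal L$, and $R=\max_ir_iy_i$.
3. Round each fraction in (2), each $y_i$ and each $r_iy_i/R$ down to a multiple of $\eta$. All these numbers lie in $[0,1]$. Call the results $\hat g_C$, $\hat y$ and $\hat r$.
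4. Find a maximizer $u^*$ of $\langle\hat r,u\rangle$ over
$$Q=\big\{u\in[\varepsilon/K,K]^m:\ |\langle\hat y,u\rangle-1|\le\xi,\quad|\hat g_C(u)|\le\xi\text{ for all }C\in\mathcal L\big\}.$$
5. **Output:** the weights $f^*=y\odot u^*$ and the estimate $\hat J=R\langle\hat r,u^*\rangle$.

**Theorem 2 (Correctness of Algorithm 2).** Let Assumption 1 hold, and let $r\ge0$ be non-zero. After multiplication by $1/\eta$, the linear program in line 4 has integer coefficients with $O(n\log m+\log(1/\varepsilon))$ bits. Furthermore:

(a) For every $x\in X$ there is $u\in Q$ with $y\odot u\ge(1-\varepsilon)x$.

(b) For every $u\in Q$, the vector $f=y\odot u$ satisfies $e^{-\varepsilon}f\le x^f\le e^{\varepsilon}f$.

(c) The outputs satisfy $e^{-2\varepsilon}J^*\le\hat J\le e^{\varepsilon}\langle r,x^{f^*}\rangle\le e^\varepsilon J^*$.

Algorithm 2 uses $\mathrm{poly}(m,\log(1/\varepsilon))$ arithmetic operations.

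Parts (a) and (b) do not involve the reward. They also yield an exploratory policy with a small distribution mismatch coefficient.

**Corollary 1.** Under Assumption 1, $\mathrm{poly}(m)$ arithmetic operations suffice to find $f>0$ such that $x\le2m\,x^f$ for all $x\in X$.

We now state the main result.

**Theorem 3 (Planning without mixing).** Consider any finite MDP with known transition probabilities and $r\ge0$. Take any of the three criteria of Section 2.1, under maximization or minimization, and let $0<\varepsilon<1$. There is a deterministic algorithm that outputs a deterministic stationary policy $\pi$ and numbers $\hat V(s)$ such that, for every state $s$, both $V^\pi(s)$ and $\hat V(s)$ are $\varepsilon$-approximations of $V^*(s)$.

- In the arithmetic model it uses $\mathrm{poly}(m,\log(1/\varepsilon))$ operations, independently of $P$, $r$ and $\gamma$.
- In the floating-point model it runs in time polynomial in the input length and $\log(1/\varepsilon)$.

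**Discussion.** For $\varepsilon=2^{-\mathrm{poly}(m)}$ the algorithm is strongly polynomial. Multichain and periodic MDPs are allowed. For the average and discounted criteria in the arithmetic model, signed rewards can be shifted, which gives additive error $\varepsilon(\max r-\min r)$. The theorem does not compute an exactly optimal policy, and it makes no claim about sample complexity.

The floating-point statement has a consequence for two-player problems. In a *concurrent reachability game*, both players choose actions simultaneously at each state, and the pair of actions determines the distribution of the next state. One player maximizes the probability of reaching an absorbing target, and the other minimizes it. Near-optimal strategies may need doubly exponentially small probabilities, so checking one means solving a floating-point MDP.

**Corollary 2.** Given a finite concurrent reachability game with rational transition probabilities, a start state, and $\varepsilon$ in binary, finding a number within $\varepsilon$ of the value is in TFNP. That is, a certificate of polynomial size always exists, it can be checked in polynomial time, and every accepted certificate yields such a number.

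## 4 Examples

We illustrate Algorithm 1 on two instances that can be computed by hand. In both, $p\le1/4$, and any remaining probability is a self-loop.

**A rarely reached goal.** State 0 moves to state 1 with probability $p$. State 1 has reward 1 and two actions, *stay* and *leave*, where *leave* returns to state 0. If the policy leaves with probability $q$, its average reward is $p/(p+q)$. Reaching average reward $1/2$ therefore requires a logit difference of at least $\log((1-p)/p)$.

Any method that starts from zero logits and takes bounded steps needs $\Omega(\log(1/p))$ iterations here, even with exact gradients. This includes Adam and `MAdam` with fixed hyperparameters. Algorithm 1 sets $y_{\rm stay}=1$ and $y_{\rm leave}=p$ in one round, which already gives average reward above $1/2$.

**A shortcut next to a trap.** The start state has two actions. The *safe* action reaches the goal with probability $p^2$. The *risky* action reaches the goal with probability $1/2$ and a trap with probability $p$. The goal pays 1 and returns to the start. The trap returns to the start with probability $p^k$, where $k\ge2$.

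The first round sets $y_{\rm risky}=p^{k-1}$. The second sets $y_{\rm goal}=\max\{p^{k-1}/2,\ p^2\}$ and reaches the fixed point. As $p\to0$, the two terms in this maximum are asymptotically the average rewards of the two deterministic policies.

## 5 Conclusion

For finite MDPs with known transitions and non-negative rewards, slow mixing is not a computational obstacle to approximate planning. All time scales can be balanced in a linear number of rounds, after which a standard linear programming algorithm applies. Whether an exactly optimal policy can be found in strongly polynomial time is not settled by this work. It would also be useful to find an analogue of the balancing step for parametrised policies on large state spaces.

## References

A. Chernyavskiy, A. Veprikov, V. Solodkin, A. Beznosikov, and A. Panov. An out-of-shelf multi-level Monte Carlo approach for average-reward reinforcement learning.

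E. Cohen and N. Megiddo. New algorithms for generalized network flows. *Mathematical Programming*, 1994.

R. Dorfman and K. Y. Levy. Adapting to mixing time in stochastic optimization with Markovian data. *ICML*, 2022.

J. Fearnley. Exponential lower bounds for policy iteration. *ICALP*, 2010.

S. K. S. Frederiksen and P. B. Miltersen. Approximating the value of a concurrent reachability game in the polynomial time hierarchy. *ISAAC*, 2013.

M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.

B. B. Gursoy, S. Kirkland, O. Mason, and S. Sergeev. On the Markov chain tree theorem in the max algebra. *Electronic Journal of Linear Algebra*, 2013.

K. A. Hansen, M. Koucký, N. Lauritzen, P. B. Miltersen, and E. P. Tsigaridas. Exact algorithms for solving stochastic games. *STOC*, 2011.

G. Kalai. A subexponential randomized simplex algorithm. *STOC*, 1992.

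R. M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics*, 1978.

L. G. Khachiyan. A polynomial algorithm in linear programming. *Doklady Akademii Nauk SSSR*, 1979.

N. Kumar, Y. Murthy, I. Shufaro, K. Y. Levy, R. Srikant, and S. Mannor. On the global convergence of policy gradient in average reward Markov decision processes. arXiv:2403.06806, 2024.

J. Lee and E. K. Ryu. Policy gradient algorithms in average-reward multichain MDPs. arXiv:2602.18003, 2026.

Y. T. Lee and A. Sidford. Path finding methods for linear programming. *FOCS*, 2014.

N. Linial, A. Samorodnitsky, and A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica*, 2000.

J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 1996.

I. Post and Y. Ye. The simplex method is strongly polynomial for deterministic Markov decision processes. *Mathematics of Operations Research*, 2015.

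M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

H. Schneider and M. H. Schneider. Max-balancing weighted directed graphs and matrix scaling. *Mathematics of Operations Research*, 1991.

E. Solan and N. Vieille. Perturbed Markov chains. *Journal of Applied Probability*, 2003.

W. A. Suttle, A. Bedi, B. Patel, B. M. Sadler, A. Koppel, and D. Manocha. Beyond exponentially fast mixing in average-reward reinforcement learning via multi-level Monte Carlo actor-critic. *ICML*, 2023.

Y. Ye. A new complexity result on solving the Markov decision problem. *Mathematics of Operations Research*, 2005.

Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 2011.

# Supplementary Material

## A Related work

**Bounds independent of the numerical data.** Exact strongly polynomial algorithms are known for deterministic MDPs (Karp, 1978; Post & Ye, 2015) and for a fixed discount factor (Ye, 2005; 2011). Theorem 3 needs neither restriction, but it is approximate. For generalized flows, an analogous approximation result is due to Cohen & Megiddo (1994). The plan of a coarse combinatorial scaling followed by a numerical method is used for matrix scaling by Linial et al. (2000).

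**Multi-scale Markov chains.** Hierarchies of time scales for a single chain go back to Freidlin & Wentzell (1984). Our notion of balance is the max-balance of Schneider & Schneider (1991), who achieve it with vertex potentials. Here each state has several free multipliers, each multiplier is shared by several arcs, and we need the greatest balanced solution. Lemma 1 is the max-algebra tree theorem (Gursoy et al., 2013). Lemma 2 is in the spirit of the cut-based perturbation bounds of Solan & Vieille (2003). The new ingredients are Lemmas 3 and 4 and the rounding of the block equations.

**Floating-point inputs.** Frederiksen & Miltersen (2013) introduced floating-point strategies for concurrent reachability games and showed how to evaluate floating-point Markov chains. Their bound uses an NP oracle to optimize the opponent's reply. Corollary 2 follows their scheme, with Theorem 3 in place of the oracle.

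## B Auxiliary lemmas and facts

### B.1 Discounted occupancy measures

A finite discounted MDP has a deterministic stationary policy that is optimal from all states. For $\omega\in\mathbb R^n_{\ge0}$, the optimum of $\langle r,x\rangle$ over $x\ge0$ satisfying

$$\sum_{i:\,s_i=s}x_i=(1-\gamma)\omega(s)+\gamma\sum_ix_iP_{is}\qquad(s\in\mathcal S)$$

equals $\sum_s\omega(s)V^*_\gamma(s)$. This holds for both maximization and minimization (Puterman, 1994, Chapter 6).

### B.2 Linear programming

A feasible bounded linear program with integer data can be solved exactly in time polynomial in its bit length (Khachiyan, 1979).

### B.3 Relative perturbations

Suppose that the off-diagonal entries of two stochastic matrices on $n$ states agree up to factors $e^{\pm\delta}$. Then their probabilities of reaching a given absorbing state agree up to factors $e^{\pm2n\delta}$. Indeed, such a probability is a ratio of two polynomials in these entries, with non-negative coefficients and degree at most $n$ (Freidlin & Wentzell, 1984, Chapter 6, §3).

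### B.4 Strategies in concurrent reachability games

In a game of bit length $L$, each player has an $\varepsilon$-optimal stationary strategy whose non-zero probabilities are at least $2^{-2^{\mathrm{poly}(L,\log(1/\varepsilon))}}$ (Hansen et al., 2011).

Facts B.3 and B.4 are used only for Corollary 2.

## C Proofs of the main results

### C.1 Notations

Assumption 1 is in force in Lemmas 1–4 and in Section C.3. These arguments never use the row sums of $P$. They therefore hold for arbitrary non-negative *rates* $P_{iw}$, $w\ne s_i$, which we use in Section C.4.

Call $f\in[0,1]^m$ *balanced* if $f\le\mathcal T(f)$. Equivalently, every arc $(i,w)$ satisfies

$$f_iP_{iw}\le b_f(w,s_i).\tag{3}$$

Continue the iteration $y^{k+1}=\mathcal T(y^k)$ for all $k\ge0$. The map $\mathcal T$ is monotone and continuous, and $y^1\le y^0$. Hence $y^k$ decreases to a fixed point. We write $y$ for this limit and define blocks with respect to it. Lemma 4 shows that it is the output of Algorithm 1.

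If $f$ is balanced, then $f\le y^k$ for all $k$, by induction. Thus **$y$ is the greatest balanced vector**.

We record two consequences of (3) for $y$.

- **(P1)** Each $\ell$-block is strongly connected by arcs of weight greater than $\ell$, because each such arc has a return path of at least its own weight. Every arc entering or leaving an $\ell$-block has weight at most $\ell$.
- **(P2)** For every cut $U$, the maximum $M(U)$ is attained both by an entering arc and by a leaving arc. Indeed, the return path of a heaviest crossing arc crosses the cut in the opposite direction.

### C.2 Technical lemmas

**Lemma 1.** The vector $y$ is positive.

*Proof.* An in-tree rooted at $s$ consists of one arc out of each other state, chosen so that all states lead to $s$. Let $z(s)>0$ be the largest product of the rates $P_{iw}$ over such a tree.

Take an arc $(i,w)$ and add it to a best tree rooted at $s_i$. The resulting graph has product $z(s_i)P_{iw}$ and a single cycle, which passes through $(i,w)$. Deleting any arc $(j,v)$ of this cycle leaves an in-tree rooted at $s_j$. Therefore

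$$z(s_j)P_{jv}\ge z(s_i)P_{iw}.$$

It follows that $f_i=z(s_i)/\max_s z(s)$ is positive and balanced. Hence $y\ge f>0$. □

**Lemma 2.** Let $f>0$ satisfy $\mathrm{in}_f(U)\le\Lambda\,\mathrm{out}_f(U)$ for every cut $U$. Then

$$\Lambda^{-(n-1)}\frac f{\|f\|_1}\le x^f\le\Lambda^{n-1}\frac f{\|f\|_1}.$$

*Proof.* Write $x^f_i=z(s_i)f_i$, and order the states so that $z_1\ge\dots\ge z_n$. If $U$ consists of the first $k<n$ states, then

$$z_k\,\mathrm{out}_f(U)\le\mathrm{out}_{x^f}(U)=\mathrm{in}_{x^f}(U)\le z_{k+1}\,\mathrm{in}_f(U).$$

Since $\mathrm{out}_f(U)>0$, we get $z_k\le\Lambda z_{k+1}$, and so $z_1\le\Lambda^{n-1}z_n$. The normalization of $x^f$ gives $z_n\le1/\|f\|_1\le z_1$, and the claim follows. □

Call an arc $(i,w)$ *tight at level $\ell$* if $y_iP_{iw}=b_y(w,s_i)=\ell$. By (P1), its endpoints lie in different $\ell$-blocks. We may therefore view it as an arc between $\ell$-blocks.

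**Lemma 3 (Acyclic witnesses).** To each action $i$ with $y_i<1$ one can assign a tight arc $(i,w_i)$, called its *witness*, with the following property. For every $\ell$, the witnesses of level $\ell$ form an acyclic directed graph on the $\ell$-blocks.

*Proof.* For a set $I$ of actions, let $\Gamma_\ell(I)$ be the directed graph on the $\ell$-blocks formed by all arcs of actions in $I$ that are tight at level $\ell$.

*Claim.* If $I$ is non-empty and $y_i<1$ for all $i\in I$, then for some $\ell$ the graph $\Gamma_\ell(I)$ has an arc that lies on no directed cycle.

Suppose not. Let $y'$ be obtained from $y$ by multiplying the coordinates in $I$ by $1+\delta$. For small $\delta>0$ we have $y'\le1$. Also $b_{y'}\ge b_y$. We check (3) for $y'$ in three cases.

- An arc of an action outside $I$ keeps its weight, so (3) is preserved.
- An arc that is not tight satisfies (3) strictly for $y$, so (3) is preserved for small $\delta$.
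- An arc of an action in $I$ that is tight at level $\ell$ has new weight $(1+\delta)\ell$. By supposition it lies on a cycle of $\Gamma_\ell(I)$, and all arcs of this cycle have the same new weight. By (P1), consecutive arcs of the cycle can be joined inside the $\ell$-blocks by arcs of $y$-weight greater than $\ell$. For small $\delta$, these weights are at least $(1+\delta)\ell$. This gives the required return path.

There are finitely many arcs, so a single $\delta>0$ works for all of them. Thus $y'$ is balanced. By Lemma 1 it exceeds $y$ on $I$, which contradicts the maximality of $y$. The claim follows.

Now start from $I=\{i:y_i<1\}$. Take an arc given by the claim, make it the witness of its action, and remove that action from $I$. Repeat until $I$ is empty.

Suppose that some witnesses of level $\ell$ form a directed cycle, and consider the one chosen first. When it was chosen, all actions on the cycle were still in $I$. It therefore lay on a cycle of $\Gamma_\ell(I)$, contrary to its choice. □

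**Lemma 4 (Finite convergence).** $y^{2n-2}=y$.

*Proof.* For an action $i$ with $y_i<1$, let $\ell_i$ be the level of its witness, and let $C_i$ be the $\ell_i$-block containing $w_i$. Then $s_i\notin C_i$, so $C_i\in\mathcal L$. Write $i\to j$ if $y_i<1$ and $s_j\in C_i$.

*Step 1: an action is correct one round after its successors.* Let $y_i<1$, and suppose that $y^k_j=y_j$ whenever $i\to j$. Every path from $w_i$ to $s_i$ leaves $C_i$ through an arc of such an action $j$. By (P1), this arc has $y^k$-weight at most $\ell_i$. Hence

$$y^{k+1}_i\le\frac{b_{y^k}(w_i,s_i)}{P_{iw_i}}\le\frac{\ell_i}{P_{iw_i}}=y_i.$$

Since the iterates decrease to $y$, coordinate $i$ equals $y_i$ from round $k+1$ on.

*Step 2: the relation $\to$ is acyclic.* Suppose it has a cycle, and let $\ell$ be the smallest of the levels $\ell_i$ on it. Follow the $\ell$-block of $s_i$ along one step $i\to j$ of the cycle.

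- If $\ell_i>\ell$, then $s_i$ and $w_i$ lie in the same $\ell$-block, and this block contains $C_i$. So $s_j$ lies in the same $\ell$-block as $s_i$.
- If $\ell_i=\ell$, then the $\ell$-block of $s_j$ is $C_i$. So the step follows a witness of level $\ell$.

The second case occurs at least once. We obtain a non-empty closed walk along witnesses of level $\ell$, which contradicts Lemma 3.

*Step 3: chains are short.* Consider a chain $i_1\to\dots\to i_t$ of actions with witnesses. If $C_{i_a}=C_{i_b}$ for some $a<b$, then $i_b\to i_{a+1}$, which closes a cycle. The sets $C_{i_a}$ are therefore distinct, and $t\le|\mathcal L|\le2n-2$.

Actions with $y_i=1$ are correct from round 0. By Step 1 and induction, any other action is correct from round $t$ on, where $t$ is the number of actions in the longest such chain starting from it. □

The last lemma transfers approximations from one criterion to another.

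**Lemma 5.** Let $V$ and $V'$ be non-negative real functions on a finite set of policies, with optimal values $V^*$ and $V'^*$ (both maxima or both minima). Let $v>0$ and $0<\varepsilon<1$. Suppose that $V$ takes values in $\{0\}\cup[v,\infty)$ and that $|V-V'|\le\varepsilon v/8$. Let $t$ be an $\varepsilon/4$-approximation of $V'^*$.

(a) If $t$ is replaced by 0 when $t<v/2$, the result is an $\varepsilon$-approximation of $V^*$.

(b) If $t=V'(\pi)$, then $V(\pi)$ is an $\varepsilon$-approximation of $V^*$.

*Proof.* We have $|V^*-V'^*|\le\varepsilon v/8$, and hence $|t-V^*|\le\varepsilon(V^*+v)/4$. In case (b), also $|V(\pi)-V^*|\le\varepsilon V^*/4+3\varepsilon v/8$.

If $V^*\ge v$, then both errors are at most $\varepsilon V^*$, and $t\ge v/2$. If $V^*=0$, then $t<v/2$, and in case (b) we have $V(\pi)<v$, which forces $V(\pi)=0$. □

### C.3 Proofs of Theorems 1 and 2 and Corollary 1

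*Proof of Theorem 1.* Positivity and the fixed-point property follow from Lemmas 1 and 4. Each round takes $O(mn)$ operations for the weights and the update, and $O(n^3)$ for all widths by the Floyd–Warshall algorithm.

Let $x\in X$, and let $(i,w)$ be an arc. Let $U$ be the set of states reachable from $w$ through arcs of $x$-weight greater than $b_x(w,s_i)$. Then $w\in U$ and $s_i\notin U$. Every arc leaving $U$ has weight at most $b_x(w,s_i)$. Therefore

$$x_iP_{iw}\le\mathrm{in}_x(U)=\mathrm{out}_x(U)\le\kappa\,b_x(w,s_i).\tag{4}$$

The width $b_f$ is monotone and positively homogeneous in $f$. If $x\le\kappa^ky^k$, then (4) and $x\le1$ give $x\le\kappa^{k+1}y^{k+1}$. Since $x\le y^0$, induction and Lemma 4 give $x\le\kappa^{2n-2}y$.

By (P2), $\mathrm{in}_y(U)\le\kappa M(U)\le\kappa\,\mathrm{out}_y(U)$ for every cut $U$. Lemma 2 and $\|y\|_1\le m\le\kappa$ then give $x^y\ge\kappa^{-n}y$. □

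*Proof of Theorem 2.* The number $1/\eta=4n^2\kappa K^2/\varepsilon^2$ is an integer of the stated bit length. All coefficients and bounds in line 4 are multiples of $\eta$ of absolute value at most $K$. Each rounding takes $O(\log(1/\eta))$ operations by bisection. The operation count now follows from Theorem 1 and B.2.

For $u\in[0,K]^m$, rounding changes each linear form by at most $\kappa\eta K=\xi$. We use this in all three parts.

(a) Define $u$ by $y\odot u=(1-\varepsilon)x+\varepsilon x^y$. The right-hand side belongs to $X$, so Theorem 1 gives $\varepsilon/K\le u\le K$. Also $g_C(u)=0$ for all $C\in\mathcal L$, and $\langle y,u\rangle=1$. Hence $u\in Q$.

(b) Let $u\in Q$. Then $|g_C(u)|\le2\xi$ for all $C\in\mathcal L$, and $|\,\|f\|_1-1|\le2\xi$.

Take any cut $U$ and put $\ell=M(U)$. No arc of $y$-weight greater than $\ell$ crosses $U$. Thus $U$ is a disjoint union of at most $n$ of the $\ell$-blocks. Each of these blocks $C$ lies in $\mathcal L$ and has $M(C)\le\ell$. By additivity,

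$$|\mathrm{out}_f(U)-\mathrm{in}_f(U)|\le2n\xi\ell.$$

On the other hand, (P2) and $u\ge\varepsilon/K$ give $\mathrm{out}_f(U)\ge\ell\varepsilon/K$. So Lemma 2 applies with

$$\Lambda=1+\frac{2n\xi K}{\varepsilon}=1+\frac\varepsilon{2n}.$$

Since $\Lambda^{n-1}\le e^{\varepsilon/2}$ and $|\log\|f\|_1|\le4\xi\le\varepsilon/2$, part (b) follows.

(c) For $u\in Q$ we have $\langle r,y\odot u\rangle/R\ge\varepsilon/K$. The rounding error $\xi$ is at most a fraction $\xi K/\varepsilon\le\varepsilon/16$ of this quantity. Hence

$$(1-\varepsilon/16)\langle r,y\odot u\rangle\le R\langle\hat r,u\rangle\le\langle r,y\odot u\rangle.$$

Applying (a) to an optimal $x$ gives $\hat J\ge(1-\varepsilon/16)(1-\varepsilon)J^*\ge e^{-2\varepsilon}J^*$, because $\varepsilon\le1/2$. Applying (b) to $u^*$ gives $\hat J\le e^\varepsilon\langle r,x^{f^*}\rangle\le e^\varepsilon J^*$. □

*Proof of Corollary 1.* Take $\varepsilon=1/4$. Maximize each coordinate over $Q$, and let $u\in Q$ be the average of the $m$ maximizers. By (a), the vector $f=y\odot u$ satisfies $f\ge3x/(4m)$ for all $x\in X$. By (b), $x^f\ge e^{-1/4}f\ge x/(2m)$. □

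**Ratios.** For $c>0$, Theorem 2 also approximates $\max_{x\in X}\langle r,x\rangle/\langle c,x\rangle$. The substitution $x'_i=c_ix_i/\langle c,x\rangle$ turns this into the original problem with rates $P_{iw}/c_i$ and rewards $r_i/c_i$.

### C.4 Proof of the main theorem

*Proof of Theorem 3.* We may assume that $r\ne0$. Let $r_-$ be the smallest positive reward and $r_+$ the largest. Let $p$ be the smallest probability of an arc, with $p=1$ if there are no arcs. Steps 1 and 2 treat the discounted criterion with strictly positive rewards. Steps 3–5 reduce the other cases to it.

**Step 1: weighted values.** Let $\omega\ge0$ be non-zero, and put $W^*=\sum_s\omega(s)V^*_\gamma(s)$. We show how to compute $W^*$ within a factor $e^{\pm\delta}$ for any $\delta\in(0,1)$.

Discard the states that cannot be reached from the support of $\omega$. Add a new state with a single action $o$, which has reward 0 and rate $\omega(w)$ to each original state $w$. Give every original action an arc of rate $\lambda=(1-\gamma)/\gamma$ to the new state. The resulting system of rates satisfies Assumption 1.

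Its balance equation at an original state $s$ is

$$(1+\lambda)\sum_{i:\,s_i=s}x_i=x_o\,\omega(s)+\sum_{i\ne o}x_iP_{is},$$

where the self-loop terms have been added to both sides. Summing over $s$ gives $\lambda\sum_{i\ne o}x_i=x_o\|\omega\|_1$. Thus every $x\in X$ has $x_o=(1+\|\omega\|_1/\lambda)^{-1}$.

Multiplying the balance equation by $\gamma\lambda/x_o$ shows that $x\mapsto(\lambda x_i/x_o)_{i\ne o}$ maps $X$ onto the feasible set of B.1. So $W^*$ is the optimum of $\lambda\langle r,x\rangle/x_o$ over $X$.

For maximization, $W^*=(\lambda+\|\omega\|_1)\max_X\langle r,x\rangle$, and Theorem 2 applies.

For minimization, put $c_o=(\delta/2)\,r_-\max_s\omega(s)$. Every discounted value is at least $r_-$, so $c_o\le\delta W^*/2$. Moreover,

$$\max_{x\in X}\frac{x_o}{c_ox_o+\lambda\langle r,x\rangle}=\frac1{c_o+W^*}.$$

All coefficients of the denominator are positive. The ratio form of Theorem 2 computes this quantity within a factor $e^{\pm\delta/2}$, and its reciprocal is then within $e^{\pm\delta}$ of $W^*$.

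**Step 2: one deterministic policy for all states.** Applying Step 1 to each unit vector $\omega$ gives the numbers $\hat V(s)$ to any desired relative accuracy. In particular, we may assume $1/2\le V^*_\gamma(s)/\hat V(s)\le2$. Now take $\omega(s)=1/\hat V(s)$, so that $W^*\le2n$, and let $\delta=\varepsilon/(16n^2)$.

Process the states in turn. For each action at the current state, use Step 1 to estimate the optimal weighted value when that action is forced, together with all earlier choices. Then fix the action with the best estimate.

By B.1, some action preserves the current optimum. Each state therefore costs at most a factor $e^{2\delta}$. The final policy $\pi$ satisfies

$$\Big|\sum_s\omega(s)\big(V^\pi_\gamma(s)-V^*_\gamma(s)\big)\Big|\le(e^{2n\delta}-1)W^*\le8n^2\delta=\frac\varepsilon2.$$

All terms of the sum have the same sign, and $\omega(s)\ge1/(2V^*_\gamma(s))$. Hence $|V^\pi_\gamma(s)-V^*_\gamma(s)|\le\varepsilon V^*_\gamma(s)$ for every $s$.

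**Step 3: zero rewards.** If a deterministic policy has a positive discounted value, it can reach a positive reward along fewer than $n$ arcs. Its value is then at least $v=(1-\gamma)(\gamma p)^nr_-$.

Replace each $r_i$ by $\max\{r_i,\varepsilon v/8\}$. This changes every value by at most $\varepsilon v/8$. Solve the new problem with accuracy $\varepsilon/4$, and apply Lemma 5 at each state. This settles the discounted criterion.

**Step 4: average reward.** Put

$$H=np^{-n},\qquad v=\frac{r_-p^{2n}}n,\qquad\lambda=\frac{\varepsilon v}{16r_+H^2},\qquad\gamma=\frac1{1+\lambda}.$$

Fix a deterministic policy with transition matrix $P_\pi$, reward vector $r_\pi$ and average reward $g=V^\pi_{\rm av}$.

If $g(s)>0$, then some recurrent state with a positive reward is reached from $s$ with probability at least $p^n$. Its stationary probability within its class is at least $p^n/n$, since some state of the class has mass at least $1/n$ and leads to it along fewer than $n$ arcs. So $g(s)\in\{0\}\cup[v,\infty)$.

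Choose one state in each recurrent class, and let $T$ be the hitting time of the chosen set. From any state, this set is hit within $n$ steps with probability at least $p^n$. Hence $\mathbb E_sT\le H$.

Let $h(s)$ be the expected sum of $r_\pi-g$ along the trajectory from $s$ before time $T$. Then $\|h\|_\infty\le r_+H$ and $r_\pi=g+(I-P_\pi)h$. At a chosen state, this identity holds because the sum of $r_\pi-g$ over a return cycle has mean zero. Using $P_\pi g=g$, we obtain

$$V^\pi_\gamma=(1-\gamma)(I-\gamma P_\pi)^{-1}r_\pi=g+(1-\gamma)\Big[h-(1-\gamma)(I-\gamma P_\pi)^{-1}P_\pi h\Big].$$

The matrix $(1-\gamma)(I-\gamma P_\pi)^{-1}P_\pi$ is stochastic, and $1-\gamma\le\lambda$. Therefore

$$\|V^\pi_\gamma-g\|_\infty\le2(1-\gamma)r_+H\le\varepsilon v/8.\tag{5}$$

Solve the discounted problem with accuracy $\varepsilon/4$, and apply Lemma 5 at each state.

**Step 5: total reward.** Keep the parameters of Step 4. Fix $s$, and put $V'(\pi)=V^\pi_\gamma(s)/(1-\gamma)$. There are two kinds of deterministic policies.

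- If $g(s)>0$, then $V^\pi_{\rm tot}(s)=\infty$. By (5), $V'(\pi)\ge v/\lambda-2r_+H\ge14r_+H$.
- If $g(s)=0$, then all rewards are collected before time $T$. So $V'(\pi)\le V^\pi_{\rm tot}(s)\le r_+H$. The total reward is either 0 or at least $r_-p^n\ge v$.

In the second case, the inequality $1-\gamma^t\le\lambda t$ and the Markov property give

$$V^\pi_{\rm tot}(s)-V'(\pi)\le\lambda r_+\,\mathbb E_s\sum_{t<T}t=\lambda r_+\sum_{t\ge1}\mathbb E_s(T-t)_+\le\lambda r_+H^2\le\varepsilon v/8.$$

Solve the discounted problem with accuracy $\varepsilon/4$, and divide its estimate by $1-\gamma$.

If $V^*_{\rm tot}(s)=\infty$, then both this estimate and $V'(\pi)$ for the returned policy exceed $2r_+H$. The returned policy therefore has infinite total reward.

If $V^*_{\rm tot}(s)<\infty$, then both are below $2r_+H$. In this case the optimum of $V'$ is attained by a policy of the second kind, the returned policy is of that kind, and Lemma 5 applies to those policies.

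Accordingly, we report $\hat V(s)=\infty$ exactly when the estimate exceeds $2r_+H$.

**Step 6: cost.** The algorithm calls Algorithm 2 at most $n+m$ times, each time with accuracy $\varepsilon/\mathrm{poly}(n)$. This gives the bound in the arithmetic model.

In the floating-point model, numbers of the form $a2^e$ can be multiplied, divided and compared exactly in polynomial time. A comparison is decided by the exponents alone unless they differ by at most the bit lengths of the rational factors. Rounding a number in $[0,1]$ by bisection uses only comparisons.

Each $y^{k+1}_i$ is either 1 or of the form $y^k_jP_{jv}/P_{iw}$. Every iterate is therefore a product of $O(n)$ rates or their inverses, and has polynomial size. The linear programs are solved in polynomial time by B.2. The parameters $\lambda$, $v$, $\omega$ and $c_o$ are obtained in a constant number of stages, each of which increases the size polynomially.

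Outside the linear programs, the only sums needed are $\lambda+\|\omega\|_1$ and $1+\lambda$. They have non-negative terms and can be evaluated to any prescribed relative accuracy. This is sufficient: a lower bound on $v$ is enough in Step 3, and elsewhere these sums only rescale estimates, so halving the target accuracy absorbs the error. □

### C.5 Proof of Corollary 2

Let the game have $n$ states, and assume $\varepsilon<1$. A certificate is a pair of stationary strategies, each given by unnormalized floating-point weights.

Fixing either strategy leaves an MDP for the opponent. Let $L_0$ be the minimal reachability probability against the maximizer's strategy. Let $U_0$ be the maximal reachability probability against the minimizer's strategy. The value of the game lies in $[L_0,U_0]$.

**Verification.** The verifier computes the off-diagonal transition probabilities of both MDPs from below, within a factor $e^{-\varepsilon/(64n)}$. These are ratios of sums of non-negative floating-point numbers, so this takes polynomial time. By B.3, the rounding changes the optimal values by at most $\varepsilon/16$.

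Theorem 3, with accuracy $\varepsilon/16$, then gives numbers $\hat L$ and $\hat U$ within $\varepsilon/8$ of $L_0$ and $U_0$. The verifier rounds them to the nearest multiples of $\varepsilon/8$, so that their errors are at most $3\varepsilon/16$. It accepts if $\hat U-\hat L\le\varepsilon$, and then outputs $(\hat L+\hat U)/2$. This number is within $\varepsilon/2+3\varepsilon/16<\varepsilon$ of the value.

**Existence.** Take $\varepsilon/8$-optimal strategies from B.4. Round their probabilities to $O(\log(n/\varepsilon))$ significant bits, so that after normalization they change by factors within $e^{\pm\varepsilon/(32n)}$. By B.4, the exponents have polynomially many bits.

By B.3, the rounded strategies are $\varepsilon/4$-optimal. Thus $U_0-L_0\le\varepsilon/2$ and $\hat U-\hat L\le7\varepsilon/8$, so this certificate is accepted. □
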